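\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
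\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{\bf A short proof of max--sum asymptotic independence in panel data models with symmetric, serially correlated errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Liu, Feng and Ma test cross-sectional independence in serially correlated panels by applying Fisher's method to a sum based and a max based statistic. Their main theorem states that the two statistics are asymptotically independent under the null hypothesis. We give a short proof of this theorem in their setting: symmetric sub-Gaussian innovations, a well-conditioned and sparse temporal covariance matrix, proportional dimensions, and regressors treated as fixed. Reversing the signs of cross-sectional units does not change the largest squared residual correlation, whereas the sum of the correlations is a quadratic form in these signs and is nearly normal. One inequality therefore delivers both the normal limit and the independence, with no inclusion--exclusion and no expansion of moments of ratios. We also prove the Gumbel limit of the maximum and the consistency of the estimated scales, so that the $\chi^2_4$ limit of the combined test is derived in full.
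\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the null distribution of a combined test for cross-sectional independence in a panel with $N$ units and $T$ periods. Tests of this hypothesis are usually built from the correlations between the residual series of different units. \citet{bp1980} added up their squares, \citet{pesaran2004} added up the correlations themselves, and \citet{baltagi2016} rescaled the latter sum to allow for serial correlation. Such sums respond to many small correlations. To detect a few large ones, \citet{feng2022} used the largest squared correlation.

\citet{wang2023} adapted the maximum to serially correlated errors, using a scale estimator modelled on that of \citet{chen2018}. They then merged its p-value with that of \citet{baltagi2016} by Fisher's method. The critical values of the merged test rest on their Theorem 2.4, which says that the two statistics are asymptotically independent under the null hypothesis.

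Their proof follows the scheme of \citet{feng2022}. The sum is first shown to be asymptotically normal by a martingale argument, which calls for expansions of moments of ratios of quadratic forms. The event that the maximum is large is then expanded by inclusion--exclusion. For every $k$, one bounds the probabilities of $k$ simultaneous exceedances, and shows that deleting the units involved hardly changes the sum. Recently, \citet{shi2026} distilled this scheme into a general principle. That principle shortens the bookkeeping, but the estimates for every $k$ must still be supplied for the model at hand. We know of no proof of the theorem by a different route.

We use instead the symmetry of the errors, which is part of Assumption 1 of \citet{wang2023}. Multiplying the residual series by independent random signs preserves their joint law and the value of the maximum. These signs alone carry enough randomness to make the sum normal. The paper has two contributions.
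\begin{enumerate}
\item[(1)] For independent symmetric unit vectors, we prove a finite-sample inequality that decouples the self-normalized sum of their inner products from every sign-invariant statistic (Theorem \ref{th:sign}). Its proof takes less than a page. It replaces the martingale argument, the inclusion--exclusion, and the estimates for every $k$.
\item[(2)] We deduce the theorem of \citet{wang2023} for their feasible statistics and under their assumptions, with the regressors treated as fixed as in their proofs (Theorem \ref{th:main} and Remark \ref{rem:exo}). The estimated scales are handled by norm inequalities rather than exact moment formulas. As a by-product, their bound on the entries of the hat matrices is not needed, and their threshold constant $\nu>\sqrt2$ may be any positive number.
\end{enumerate}

Several ingredients are borrowed. Conditioning on everything except signs goes back at least to \citet{efron1969}. \citet{juodis2022} inserted artificial random signs into Pesaran's statistic to restore its normal limit in models with time effects; here the signs are already in the data and serve to prove independence. Normal limits for quadratic forms are classical \citep{dejong1987}, and we prove the version we need by the characteristic function form of Stein's method \citep{tikhomirov1980}. For the marginal law of the maximum we keep the Poisson approximation used by \citet{jiang2004} and \citet{wang2023}, and we compare residuals with errors through the same projections as \citet{feng2022}. Our thresholding bound is in the spirit of \citet{bickel2008}. Apart from textbook facts, the proofs quote only four general results, stated as Lemmas \ref{lem:whittle}--\ref{lem:agg}.

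Section \ref{sec:tests} defines the statistics and states the results, and Section \ref{sec:conclusion} concludes. All proofs are in the Supplementary Material that follows.

\textsc{Notations.} We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_\F$ for the Frobenius norm, and $\one_n$ for the vector of $n$ ones. The standard normal distribution function is $\Phi$, and $a\wedge b=\min(a,b)$. A random sign is uniform on $\{-1,1\}$. The letter $C$ denotes constants free of $N$ and $T$, and $a\asymp b$ means $C^{-1}\le a/b\le C$. All limits are taken as $\min(N,T)\to\infty$ with $N/T\to\gamma\in(0,\infty)$.

\section{The tests}\label{sec:tests}

\subsection{Problem description}

Unit $i$ obeys the regression
\[
y_i=\bx_i\beta_i+\epsilon_i,\qquad 1\le i\le N,
\]
where $y_i,\epsilon_i\in\mathbb{R}^T$ and $\bx_i\in\mathbb{R}^{T\times p}$. The hypothesis to be tested is
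\[
H_0:\ \epsilon_1,\dots,\epsilon_N\text{ are independent.}
\]
Let $\bB_i=\bx_i(\bx_i'\bx_i)^{-1}\bx_i'$. The residuals, their directions and their correlations are
\[
\hat\epsilon_i=(\bI_T-\bB_i)\epsilon_i,\qquad v_i=\hat\epsilon_i/\|\hat\epsilon_i\|,\qquad \hat\rho_{ij}=v_i'v_j .
\]
Let $\bE$ and $\hat\bE$ be the $N\times T$ matrices with rows $\epsilon_i'$ and $\hat\epsilon_i'$.

\subsection{Related works}

The sum based statistic of \citet{baltagi2016} is $S_N/\hat\sigma_{S_N}$, where
\[
S_N=\binom N2^{-1/2}\sum_{i<j}\hat\rho_{ij},\qquad
\hat\sigma_{S_N}^2=\binom N2^{-1}\sum_{i<j}v_j'(v_i-\bar v_{ij})\,v_i'(v_j-\bar v_{ij}),
\]
and $\bar v_{ij}=\sum_{k\ne i,j}v_k/(N-2)$.

The max based statistic of \citet{wang2023} is
\[
\hat M_N=\hat rL_N-4\log N+\log\log N,\qquad L_N=\max_{i<j}\hat\rho_{ij}^2,
\]
with the scale $\hat r$ defined as follows. Let $\hat\bS=(\hat\sigma_{st})$ be the $T\times T$ sample covariance matrix of $\hat\epsilon_1,\dots,\hat\epsilon_N$, centered at their average and with divisor $N-1$. Put
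\[
\theta_{st}=\frac{\hat\sigma_{st}}{\sqrt{\hat\sigma_{ss}\hat\sigma_{tt}}},\qquad
\hat\bU=\frac{\hat\bE\hat\bE'}{\tr(\hat\bS)},\qquad
\hat P_N=\frac{\|\hat\bU\|_\F^2-\tr^2(\hat\bU)/T}{N}.
\]
For a fixed constant $\nu$, let $\tilde\bS=(\tilde\sigma_{st})$ have the same diagonal as $\hat\bS$, and
\begin{equation}\label{eq:threshold}
\tilde\sigma_{st}=\hat\sigma_{st}\,I\bigg\{\frac{|\theta_{st}|}{1-\theta_{st}^2}\ge\nu\sqrt{\frac{\hat P_N\log T}{N}}\bigg\},\qquad s\ne t.
\end{equation}
Then $\hat r=\tr^2(\tilde\bS)/\|\tilde\bS\|_\F^2$. The proofs show that both statistics are well defined with probability tending to one; elsewhere they may be given any value.

\subsection{Max based test}

We work under the following conditions.

\begin{assumption}\label{as:error}
$\bE=\bU^{1/2}\bZ\bS^{1/2}$, where $\bU$ and $\bS=(\sigma_{st})$ are positive definite and $\bU$ has unit diagonal. The entries $Z_{it}$ of $\bZ$ are iid with a symmetric density and variance one, and $\mE\exp(Z_{it}^2/K^2)\le2$ for a constant $K$.
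\end{assumption}

\begin{assumption}\label{as:x}
The number $p$ is fixed and every $\bx_i'\bx_i$ is nonsingular. The regressors are strictly exogenous, in the sense that $(\bx_1,\dots,\bx_N)$ is nonrandom or independent of $\bZ$.
\end{assumption}

\begin{assumption}\label{as:sigma}
For a constant $C_0$: (i) the eigenvalues of $\bS$ lie in $[C_0^{-1},C_0]$; (ii) $\max_s\sum_t|\sigma_{st}|^\tau\le C_0$ for some fixed $\tau\in(0,2)$.
\end{assumption}

Since $\mathrm{cov}(\epsilon_i,\epsilon_j)=(\bU)_{ij}\bS$, the null hypothesis forces $\bU=\bI_N$. The other conditions that \citet{wang2023} place on $\bU$ are then automatic.

\begin{remark}\label{rem:exo}
\citet{wang2023} display strict exogeneity as $\mE(\epsilon_{it}\mid\bx_i)=0$, and treat the matrices $\bB_i$ as nonrandom throughout their proofs. Assumption \ref{as:x} spells out this convention, because the conditional mean restriction is not enough by itself. Take $\bS=\bI_T$, uniformly distributed $Z_{it}$, $p=1$ and $\bx_i=\one_T+\eta\epsilon_i$, with $\eta$ an independent random sign. Then $\mE(\epsilon_i\mid\bx_i)=0$ and the entries of $T\bB_i$ are stochastically bounded. But $\|\hat\epsilon_i-(\epsilon_i-\eta\one_T)/2\|=\op(\sqrt T)$ by the law of large numbers. Hence $\hat\rho_{12}\to1/2$ in probability, and the Gumbel limit in their Theorem 2.1 would fail.
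\end{remark}

Let $r=\tr^2(\bS)/\|\bS\|_\F^2$ and $M_N=rL_N-4\log N+\log\log N$. The first result is Theorem 2.1 of \citet{wang2023}, which we prove again to keep the argument complete.

\begin{theorem}\label{th:max}
Under $H_0$ and Assumptions \ref{as:error}, \ref{as:x} and \ref{as:sigma}(i), for every $y\in\mathbb{R}$,
\[
\mP(M_N\le y)\to G(y)=\exp\{-e^{-y/2}/\sqrt{8\pi}\}.
\]
\end{theorem}

Thus $rL_N$ is of order $\log N$, and we may replace $r$ by $\hat r$ once the relative error is $\op(1/\log N)$.

\begin{theorem}\label{th:scale}
Under $H_0$ and Assumptions \ref{as:error}--\ref{as:sigma}, for every fixed $\nu>0$,
\[
\hat r/r=1+\Op\{(\log N)^{-3/2}\}.
\]
\end{theorem}

For $\nu>\sqrt2$, Theorem 2.2 of \citet{wang2023} states a polynomial rate. Their main theorem does not need that rate, and we do not reprove it.

\subsection{Fisher's combined probability test}

Let $\bH$ be the symmetric $N\times N$ matrix with zero diagonal and off-diagonal entries $v_i'v_j$. Define
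\begin{equation}\label{eq:defQ}
V=\Big\{\sum_{i<j}(v_i'v_j)^2\Big\}^{1/2},\qquad Q=\frac1V\sum_{i<j}v_i'v_j,\qquad \kappa=\frac{\|\bH\|}{V},
\end{equation}
with $Q=0$ and $\kappa=1$ if $V=0$. Note that $\kappa\le\sqrt2$. Call a function of $(v_1,\dots,v_N)$ \emph{sign-invariant} if it is unchanged when any one $v_i$ is replaced by $-v_i$. The maximum $L_N$ is an example. The next inequality is the source of the independence.

\begin{theorem}\label{th:sign}
Let $v_1,\dots,v_N$ be any independent random unit vectors in $\mathbb{R}^T$ such that $v_i$ and $-v_i$ have the same law. Let $g$ be a measurable, complex-valued, sign-invariant function of them with $|g|\le1$. Then, for all $u\in\mathbb{R}$,
\[
\big|\mE(ge^{\ii uQ})-e^{-u^2/2}\,\mE g\big|\le(1+|u|)\,\mE\kappa .
\]
\end{theorem}

In the panel model, $\|\bH\|$ is stochastically bounded while $V$ is of order $\sqrt N$, so the right side tends to zero. This leads to Theorem 2.4 and Corollary 2.1 of \citet{wang2023}.

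\begin{theorem}\label{th:main}
Suppose that $H_0$ and Assumptions \ref{as:error}--\ref{as:sigma} hold, and fix $\nu>0$. As $\min(N,T)\to\infty$ with $N/T\to\gamma\in(0,\infty)$,
\[
\mP\big(S_N/\hat\sigma_{S_N}\le x,\ \hat M_N\le y\big)\to\Phi(x)G(y)\qquad\text{for all }x,y\in\mathbb{R}.
\]
In particular, $S_N/\hat\sigma_{S_N}$ and $\hat M_N$ are asymptotically independent.
\end{theorem}

By the continuous mapping theorem, the two p-values converge jointly to independent uniform variables. This gives the null law of Fisher's statistic.

\begin{corollary}
Under the conditions of Theorem \ref{th:main},
\[
T_C=-2\log\{1-G(\hat M_N)\}-2\log\{1-\Phi(S_N/\hat\sigma_{S_N})\}\to\chi_4^2\quad\text{in distribution.}
\]
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

In this model, the independence of the two tests comes from sign symmetry, and extreme value theory is needed only to identify the marginal law of the maximum. Indeed, under $H_0$ and Assumptions \ref{as:error}--\ref{as:sigma}, Steps 1 and 2 of the proof of Theorem \ref{th:main} show that $S_N/\hat\sigma_{S_N}$ is asymptotically independent of any sign-invariant statistic that converges in distribution. Functions of the squared correlations, or of the eigenvalues of the residual correlation matrix, are sign-invariant. The argument does not cover skewed errors, nor the independence between the maximum and the sum of \emph{squared} correlations studied by \citet{li2015} and \citet{feng2022}. Neither is part of the theorem reproved here.

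\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theHsection}{S.\arabic{section}}
\begin{center}{\Large Supplementary Material}\end{center}

Section \ref{sec:thms} proves the four theorems, and Section \ref{sec:lems} proves the three lemmas that are not quoted from the literature.

Throughout, $H_0$ holds, so that $\epsilon_i=\bS^{1/2}z_i$, where $z_i'$ is the $i$th row of $\bZ$. We take the regressors to be nonrandom. Since the sequence of designs is arbitrary, all conclusions hold uniformly over designs, and the case of independent random regressors follows by conditioning. Assumption \ref{as:sigma}(i) and the Cauchy--Schwarz inequality give
\[
\tr(\bS)\asymp\|\bS\|_\F^2\asymp r\asymp N,\qquad r\le T.
\]

\section{Proofs of the theorems}\label{sec:thms}

We first state the four quoted results. The last two are used only for Theorem \ref{th:max}.

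\begin{lemma}[{\citealp[Theorem 2]{whittle1960}}]\label{lem:whittle}
Let $\zeta$ be a vector of independent centered variables with $\mE\exp(\zeta_k^2/K^2)\le2$. For every nonrandom real square matrix $\bA$ and every $q\ge2$,
$\mE|\zeta'\bA\zeta-\mE(\zeta'\bA\zeta)|^q\le C_{q,K}\|\bA\|_\F^q$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 4.4.5]{vershynin2018}}]\label{lem:norm}
For $\bZ$ as in Assumption \ref{as:error} and $u>0$,
$\mP\{\|\bZ\|>CK(\sqrt N+\sqrt T+u)\}\le2e^{-u^2}$.
\end{lemma}

\begin{lemma}[{\citealp[Proposition 4.5]{cfs2013}}]\label{lem:cramer}
Let $X_1,\dots,X_n$ be independent and centered, with all exponential moments finite and $\sum_t\mE X_t^2=1$. For $x\ge0$, put $\delta=\sum_t\mE(|X_t|^3e^{x|X_t|})$. Then, for an absolute constant $C$,
\[
\bigg|\frac{\mP(\sum_tX_t\ge x)}{1-\Phi(x)}-1\bigg|\le C(1+x^3)\,\delta\, e^{4x^3\delta}.
\]
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1]{agg1989}}]\label{lem:agg}
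Let $(I_\alpha)$ be a finite family of indicators and $\mu=\sum_\alpha\mE I_\alpha$. Suppose that each $\alpha$ has a neighborhood $\mathcal{B}_\alpha\ni\alpha$ such that $I_\alpha$ is independent of $\{I_\beta:\beta\notin\mathcal{B}_\alpha\}$. Then
\[
\Big|\mP\Big(\sum_\alpha I_\alpha=0\Big)-e^{-\mu}\Big|
\le\sum_\alpha\sum_{\beta\in\mathcal{B}_\alpha}\mE I_\alpha\,\mE I_\beta
+\sum_\alpha\sum_{\beta\in\mathcal{B}_\alpha\setminus\{\alpha\}}\mE(I_\alpha I_\beta).
\]
\end{lemma}

The next lemma collects the estimates for the residuals. Put $\xi_{ij}=z_i'\bS z_j/\|\bS\|_\F$ for $i\ne j$.

\begin{lemma}\label{lem:basic}
Under $H_0$ and Assumptions \ref{as:error}, \ref{as:x} and \ref{as:sigma}(i):
\begin{enumerate}
\item[(a)] $\|\bE\|+\|\hat\bE-\bE\|_\F=\Op(\sqrt N)$;
\item[(b)] $\max_i\big|\|\hat\epsilon_i\|^2/\tr(\bS)-1\big|=\op(1)$ and $\max_{i<j}|r\hat\rho_{ij}^2-\xi_{ij}^2|=\op(1)$;
\item[(c)] $\|\bH\|=\Op(1)$ and $V^2=\{1+\op(1)\}N^2/(2r)$.
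\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{th:max}}

Fix $y$. For large $N$, let $a_N=(4\log N-\log\log N+y)^{1/2}$ and $\pi_N=2\{1-\Phi(a_N)\}$. Mills' ratio gives $\binom N2\pi_N\to e^{-y/2}/\sqrt{8\pi}$. Let $f=\mP(|\xi_{12}|>a_N\mid z_1)$.

\begin{lemma}\label{lem:tail}
Under the conditions of Theorem \ref{th:max}, $f=\{1+o(1)\}\pi_N$ uniformly on an event of probability $1-O(N^{-4})$.
\end{lemma}

Since $0\le f\le1$, it follows that $\mE f=\{1+o(1)\}\pi_N$ and $\mE f^2=O(N^{-4})$. Apply Lemma \ref{lem:agg} to the events $\{|\xi_{ij}|>a_N\}$, $i<j$, where two pairs are neighbors if they intersect. Two distinct neighboring events are conditionally independent given their common row of $\bZ$, so their intersection has probability $\mE f^2$. The error bound is therefore at most $N^3\{(\mE f)^2+\mE f^2\}=O(N^{-1})$. Hence $\mP(\max_{i<j}\xi_{ij}^2\le a_N^2)\to G(y)$. Lemma \ref{lem:basic}(b) and Slutsky's lemma finish the proof.\hfill$\Box$

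\subsection{Proof of Theorem \ref{th:scale}}

\emph{Step 1: the sample covariance matrix.} Write the centered residual matrix as $\bE+\bD$, where
\[
\bD=(\bI_N-\one_N\one_N'/N)(\hat\bE-\bE)-\one_N\one_N'\bE/N .
\]
The squared Frobenius norm of the last term has mean $\tr(\bS)$, so $\|\bD\|_\F=\Op(\sqrt N)$ by Lemma \ref{lem:basic}(a). Since $\hat\bS=(\bE+\bD)'(\bE+\bD)/(N-1)$, we have $\|\hat\bS\|=\Op(1)$. Moreover, $\hat\bS=\bS+\bW+\mathbf{\Delta}$, where $\bW=\bE'\bE/N-\bS$ and
\[
\|\mathbf{\Delta}\|_\F\le\frac{2\|\bE\|\|\bD\|_\F+\|\bD\|_\F^2+\sqrt T\|\bE\|^2/N}{N-1}=\Op(1).
\]
Each entry $W_{st}$ is a centered quadratic form in the entries of $\bZ$, whose matrix has squared Frobenius norm $\sigma_{ss}\sigma_{tt}/N$. Lemma \ref{lem:whittle} gives $\mE W_{st}^2\le C/N$ and $\mE W_{st}^8\le C/N^4$. Consequently,
\begin{equation}\label{eq:diag}
\sum_s(\hat\sigma_{ss}-\sigma_{ss})^2=\Op(1),\qquad \tr(\tilde\bS)=\tr(\hat\bS)=\tr(\bS)+\Op(\sqrt N).
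\end{equation}

\emph{Step 2: the size of the threshold.} By \eqref{eq:diag} and Lemma \ref{lem:basic}(b), $(\hat\bU)_{ij}=\{1+\op(1)\}v_i'v_j$ uniformly in $i,j$. Thus $\|\hat\bU\|_\F^2=\{1+\op(1)\}(N+2V^2)$ and $\tr(\hat\bU)=\{1+\op(1)\}N$. By Lemma \ref{lem:basic}(c),
\[
\hat P_N=1+N/r-N/T+\op(1).
\]
As $r\le T$ and $r\asymp N$, the event $\{1/2\le\hat P_N\le C\}$ has probability tending to one. We work on this event, with $N$ large.

Let $\ell=\nu(\hat P_N\log T/N)^{1/2}$. Rule \eqref{eq:threshold} deletes an entry if $|\theta_{st}|<\ell/2$ and keeps it if $|\theta_{st}|\ge\ell$. Let $\mathcal{T}=\{s:|\hat\sigma_{ss}-\sigma_{ss}|\le\sigma_{ss}/2\}$, so that $\hat\sigma_{ss}\asymp1$ for $s\in\mathcal{T}$. There are then positive constants $c_1,C_1$ such that, with $\lambda=c_1(\log N/N)^{1/2}$, for all distinct $s,t\in\mathcal{T}$,
\begin{equation}\label{eq:rule}
\tilde\sigma_{st}=0\ \text{ if }|\hat\sigma_{st}|<2\lambda,\qquad
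\tilde\sigma_{st}=\hat\sigma_{st}\ \text{ if }|\hat\sigma_{st}|>C_1\lambda .
\end{equation}

\emph{Step 3: the thresholding error.} For distinct $s,t\in\mathcal{T}$, we claim that
\[
|\tilde\sigma_{st}-\sigma_{st}|\le(C_1+2)m_{st},\qquad\text{where }\ m_{st}=(|\sigma_{st}|\wedge\lambda)+W_{st}^4/\lambda^3+|\Delta_{st}|.
\]
If $m_{st}<\lambda$, then $|\sigma_{st}|+|\Delta_{st}|\le m_{st}<\lambda$ and $|W_{st}|<\lambda$. By \eqref{eq:rule} the entry is deleted, and the error is $|\sigma_{st}|\le m_{st}$. If $m_{st}\ge\lambda$, then \eqref{eq:rule} bounds the error by $C_1\lambda+|W_{st}|+|\Delta_{st}|$, and the claim follows from $|W_{st}|\le\lambda+W_{st}^4/\lambda^3$.

By Assumption \ref{as:sigma}(ii) and Step 1,
\[
\sum_{s,t}m_{st}^2\le3\Big\{C_0T\lambda^{2-\tau}+\lambda^{-6}\sum_{s,t}W_{st}^8+\|\mathbf{\Delta}\|_\F^2\Big\}=\Op\{N(\log N)^{-3}\}.
\]
The remaining entries add only $\Op(1)$ to $\|\tilde\bS-\bS\|_\F^2$. Indeed, \eqref{eq:diag} covers the diagonal and shows that only $\Op(1)$ indices lie outside $\mathcal{T}$, while every row and column of $\tilde\bS-\bS$ has norm at most $\|\hat\bS\|+\|\bS\|=\Op(1)$. Hence $\|\tilde\bS-\bS\|_\F/\|\bS\|_\F=\Op\{(\log N)^{-3/2}\}$. The triangle inequality and the trace estimate in \eqref{eq:diag} give the theorem.\hfill$\Box$

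\subsection{Proof of Theorem \ref{th:sign}}

\begin{lemma}\label{lem:sign}
Let $\bA$ be a nonrandom real symmetric matrix with zero diagonal and $\tr(\bA^2)=2$, and let $\eta$ be a vector of independent random signs. Then, for all $u\in\mathbb{R}$,
\[
\big|\mE\exp(\ii u\,\eta'\bA\eta/2)-e^{-u^2/2}\big|\le(1+|u|)\|\bA\|.
\]
\end{lemma}

Take independent random signs $\eta_1,\dots,\eta_N$, independent of $v=(v_1,\dots,v_N)$. The family $(\eta_iv_i)_i$ has the same law as $v$ and gives the same values of $g$ and $V$. Let $Q_\eta$ be the value of $Q$ for this family. Then
\[
\mE(ge^{\ii uQ})-e^{-u^2/2}\mE g=\mE\Big[g\big\{\mE(e^{\ii uQ_\eta}\mid v)-e^{-u^2/2}\big\}\Big].
\]
If $V>0$, then $Q_\eta=\eta'\bH\eta/(2V)$, and Lemma \ref{lem:sign} with $\bA=\bH/V$ bounds the modulus of the term in braces by $(1+|u|)\kappa$. If $V=0$, that modulus is at most $1=\kappa$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th:main}}

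\emph{Step 1: independence.} For $T>p$, the vector $v_i$ is almost surely well defined, since $z_i$ has a density. It is an odd function of $z_i$, so $v_1,\dots,v_N$ are independent and symmetric. Lemma \ref{lem:basic}(c) gives $\kappa=\Op(N^{-1/2})$, and $\kappa\le\sqrt2$, so $\mE\kappa\to0$. Theorem \ref{th:sign} with $g=e^{\ii wM_N}$ yields
\[
\mE e^{\ii uQ+\ii wM_N}-e^{-u^2/2}\,\mE e^{\ii wM_N}\to0\qquad\text{for all }u,w\in\mathbb{R}.
\]
By Theorem \ref{th:max} and L\'evy's continuity theorem, $(Q,M_N)$ converges in distribution to the law with distribution function $\Phi(x)G(y)$.

\emph{Step 2: the scale of the sum.} Put $h=\bH\one_N$ and $d_{ij}=v_j'\bar v_{ij}=(h_j-\hat\rho_{ij})/(N-2)$. Then $|d_{ij}|\le(|h_j|+1)/(N-2)$.\footnote{\citet{wang2023} print the range of summation in $\bar v_{ij}$ with $1<k<N$. Omitting $k=1$ and $k=N$ changes $|h_j|+1$ to $|h_j|+3$ in this bound and has no other effect.} Since $\|h\|^2\le N\|\bH\|^2$,
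\[
\sum_{i\ne j}d_{ij}^2\le C(\|\bH\|^2+1)=\Op(1).
\]
The Cauchy--Schwarz inequality now gives
\[
\binom N2\hat\sigma_{S_N}^2=\sum_{i<j}(\hat\rho_{ij}-d_{ij})(\hat\rho_{ij}-d_{ji})=V^2+(V+1)\Op(1).
\]
As $V\to\infty$ in probability, \eqref{eq:defQ} shows that $S_N/\hat\sigma_{S_N}=Q\{1+\op(1)\}$.

\emph{Step 3: the scale of the maximum.} By Theorems \ref{th:max} and \ref{th:scale},
\[
\hat M_N-M_N=(\hat r/r-1)\,rL_N=\Op\{(\log N)^{-1/2}\}.
\]
Slutsky's lemma transfers the limit in Step 1 to $(S_N/\hat\sigma_{S_N},\hat M_N)$.\hfill$\Box$

\section{Proofs of the lemmas}\label{sec:lems}

\subsection{Proof of Lemma \ref{lem:basic}}

(a) Lemma \ref{lem:norm} gives $\|\bE\|\le\|\bZ\|\|\bS\|^{1/2}=\Op(\sqrt N)$. Also, $\mE\|\hat\bE-\bE\|_\F^2=\sum_i\tr(\bB_i\bS)\le C_0pN$.

(b) Let $R$ be the largest absolute value among the at most $2N^2$ variables
\[
\xi_{ij}\ \ (i\ne j),\qquad \|\bB_i\epsilon_j\|^2\ \ (1\le i,j\le N),\qquad \frac{\|\epsilon_i\|^2-\tr(\bS)}{\|\bS\|_\F}\ \ (1\le i\le N).
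\]
Each has bounded mean and is, up to an additive constant, a quadratic form in the entries of $\bZ$ whose matrix has bounded Frobenius norm. For the second family, this holds because $\bS^{1/2}\bB_i\bS^{1/2}$ has rank $p$ and norm at most $C_0$. By Lemma \ref{lem:whittle} their sixteenth moments are bounded, so $\mE R^{16}\le CN^2$ and $R=\Op(N^{1/8})$. For all $i,j$,
\[
|\hat\epsilon_i'\hat\epsilon_j-\epsilon_i'\epsilon_j|
=\big|(\bB_i\epsilon_i)'(\bB_j\epsilon_j)-(\bB_i\epsilon_i)'(\bB_i\epsilon_j)-(\bB_j\epsilon_i)'(\bB_j\epsilon_j)\big|\le3R.
\]
Taking $j=i$ shows that $\|\hat\epsilon_i\|^2/\tr(\bS)=1+\Op(N^{-3/8})$ uniformly in $i$. Then, uniformly in $i\ne j$,
\begin{align*}
\sqrt r\,\hat\rho_{ij}
&=\frac{\hat\epsilon_i'\hat\epsilon_j}{\|\bS\|_\F}\cdot\frac{\tr(\bS)}{\|\hat\epsilon_i\|\|\hat\epsilon_j\|}\\
&=\{\xi_{ij}+\Op(N^{-3/8})\}\{1+\Op(N^{-3/8})\}=\xi_{ij}+\Op(N^{-1/4}).
\end{align*}
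Since $|\xi_{ij}|\le R$, squaring gives $\max_{i<j}|r\hat\rho_{ij}^2-\xi_{ij}^2|=\Op(N^{-1/8})$.

(c) The matrix $\bH+\bI_N$ is the Gram matrix of $v_1,\dots,v_N$. By (a) and (b),
\[
\|\bH\|\le1+\|\hat\bE\|^2/\min_i\|\hat\epsilon_i\|^2=\Op(1).
\]
The variables $\xi_{ij}^2$ have mean one and bounded variance, and those indexed by disjoint pairs are independent. So $\sum_{i<j}\xi_{ij}^2$ has mean $\binom N2$ and variance $O(N^3)$. Chebyshev's inequality and (b) give $rV^2=\{1+\op(1)\}N^2/2$.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:tail}}

Write $\xi_{12}=b'z_2$ with $b=\bS z_1/\|\bS\|_\F$. As a quadratic form in $z_1$, the variable $\|b\|^2$ has mean one and a matrix of Frobenius norm $O(N^{-1/2})$. For each $b_t^2$, both the mean and this norm are $O(N^{-1})$. By Lemma \ref{lem:whittle} with $q=16$, Markov's inequality and a union bound, the event
\[
\big|\|b\|^2-1\big|\le N^{-1/4},\qquad \max_tb_t^2\le N^{-1/2}
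\]
has probability $1-O(N^{-4})$. Fix $z_1$ in this event, and apply Lemma \ref{lem:cramer} with $X_t=b_tZ_{2t}/\|b\|$ and $x=a_N/\|b\|$. For large $N$ we have $x|X_t|\le|Z_{2t}|$, so $\delta\le C\max_t|b_t|=O(N^{-1/4})$ and $(1+x^3)\delta\to0$. Since $\sum_tX_t$ has a symmetric density, $f=2\{1-\Phi(x)\}\{1+o(1)\}$. Finally, $x^2-a_N^2=O(N^{-1/4}\log N)$, so Mills' ratio gives $f=\{1+o(1)\}\pi_N$. All these bounds are uniform on the event.\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:sign}}

Let $Y=\bA\eta$, $X=\eta'\bA\eta/2=\frac12\sum_j\eta_jY_j$ and $\varphi(u)=\mE e^{\ii uX}$. Neither $Y_j$ nor $X-\eta_jY_j$ involves $\eta_j$, so $\mE\{\eta_jY_je^{\ii u(X-\eta_jY_j)}\}=0$. Therefore
\[
\varphi'(u)=\frac{\ii}{2}\sum_j\mE\big\{\eta_jY_j(1-e^{-\ii u\eta_jY_j})e^{\ii uX}\big\}.
\]
Using $|1-e^{-\ii a}-\ii a|\le a^2/2$ for real $a$, we obtain
\begin{equation}\label{eq:ode}
|\varphi'(u)+u\varphi(u)|\le|u|\,\mE\Big|\frac12\|Y\|^2-1\Big|+\frac{u^2}{4}\sum_j\mE|Y_j|^3 .
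\end{equation}
The variable $\frac12\|Y\|^2-1=\sum_{j<k}(\bA^2)_{jk}\eta_j\eta_k$ has second moment at most $\frac12\tr(\bA^4)\le\|\bA\|^2$. Next, $\mE Y_j^2=(\bA^2)_{jj}\le\|\bA\|^2$ and $\mE Y_j^4\le3(\mE Y_j^2)^2$. The Cauchy--Schwarz inequality gives $\mE|Y_j|^3\le\sqrt3\,\|\bA\|(\bA^2)_{jj}$, and these bounds sum to $2\sqrt3\,\|\bA\|$. So the right side of \eqref{eq:ode} is at most $|u|(1+|u|)\|\bA\|$.

Since $\varphi(0)=1$ and $\{e^{u^2/2}\varphi(u)\}'=e^{u^2/2}\{\varphi'(u)+u\varphi(u)\}$, integration yields
\[
|\varphi(u)-e^{-u^2/2}|\le(1+|u|)\|\bA\|\int_0^{|u|}we^{(w^2-u^2)/2}\,dw\le(1+|u|)\|\bA\|,
\]
as claimed.\hfill$\Box$

\end{document}
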